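# INTEGER SLOPES AND THE LAYERWISE APPROXIMATION OF POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Després showed that a polynomial of degree $n$ can be approximated by a ReLU network trained one layer at a time, on a mesh with $m$ subintervals, provided a contraction constant is less than one. We study what the same basis functions can achieve with arbitrary weights. For $n\ge3$, every polynomial of degree $n$ is the limit of a layer-by-layer sequence if and only if the slope $\lambda=nm/(2n-2)$ of the basis functions is an integer. In that case a convex training with another seed and a finite dataset converges, in exact arithmetic, at the optimal rate $\lambda^{-2}$ and without any contraction condition. In contrast, if $n$ is large, $m$ is prime to $n-1$ and $2n\le m\le(\mathrm e/2)^{n/2}/n$, no polynomial of degree $n$ is such a limit. For $x^n$, with $n$ large and $m\ge n^3$, we also show that Després' sharper contraction constant is almost attained when the minimizations are performed with a small relative tolerance.

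2020 *Mathematics Subject Classification.* 65Q20, 41A25, 68T07.

*Keywords.* Deep Learning, polynomials, functional equations, lower bounds.

## 1. Introduction

Yarotsky's approximation of $x^2$ by a deep ReLU network [12] rests on a functional equation. Després and Ancellin [6] found a similar equation for every polynomial on $I=[0,1]$, and Després [5] turned it into a training algorithm which adds one layer at a time by solving a convex problem. His proof of convergence requires a contraction constant below one, hence a sufficiently fine mesh. His experiments converge faster than the proof predicts, and he asks for the optimal constant and for better basis functions.

This Note examines how far the convergence theorem of [5] can be improved. Let $n\ge3$ be the degree and $m$ the number of subintervals. The basis functions of [5] have the common slope $\lambda=nm/(2n-2)$, and the answer depends on the arithmetic of this number.

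- If $\lambda$ is an integer, contraction is unnecessary. With another seed and a dataset of $nm+1$ points, exact training produces the linear interpolants of the polynomial on finer and finer grids. The rate is $\lambda^{-2}$ per layer, and no choice of weights has a better rate (Theorem 3.1).
- If $\lambda$ is not an integer, some polynomial of degree $n$ is not the limit of any sequence built layer by layer, whatever the loss and the weights (Theorem 4.1).
- If $n$ is large and $m$ is prime to $n-1$, this happens for *every* polynomial of degree $n$ when $2n\le m\le(\mathrm e/2)^{n/2}/n$ (Theorem 4.2). In this range, adding one subinterval to a multiple of $2n-2$ replaces convergence for all polynomials of degree $n$ by convergence for none.
- For $x^n$, with $n$ large and $m\ge n^3$, the sharper constant $\widetilde K$ of [5] is almost optimal for approximate minimizers of the $L^\infty$ loss (Theorem 5.1).

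The lower bounds concern the actual errors of the networks. I know of no earlier bounds of this kind for the method of [5, 6].

Several ingredients have precedents. Yarotsky's networks are the linear interpolants of $x^2$. He, Li and Xu [7] proved that his sawtooth series represent no $C^3$ functions other than quadratics; see [8] for a related rigidity theorem. Refinement equations for polynomials are studied in [11], and polynomials sampled on uniform grids have exact low rank tensor representations [9]. The influence of the arithmetic of the dilation is familiar for refinable functions [3].

Section 2 fixes the notation and computes the coefficients of the equation. Sections 3 and 4 treat integer and non integer slopes. Section 5 concerns $\widetilde K$. Two examples, the complexity and some open problems are discussed in Section 6.

## 2. The functional equation and its coefficients

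We write $\|\cdot\|$ for the norm of $L^\infty(I)$, $P^n$ for the polynomials of degree at most $n$, and $R(x)=\max(0,x)$. Throughout, $n\ge3$, $m\ge2$, and

$$N=n-2,\qquad h=\frac1m,\qquad \delta=\frac1{2(n-1)},\qquad \lambda=nm\delta>1 .$$

The nodes are $x_j=jh$, so that $\lambda x_j=nj\delta$. The subintervals are $I_j=[x_j,x_{j+1}]$, and $V_h$ is the space of continuous functions which are affine on each $I_j$. The basis functions of [5, (2.3) and Lemma 2.1], indexed here from zero, are

$$e_{j,i}(x)=i\delta+\lambda\min\big(R(x-x_j),h\big),\qquad 0\le j<m,\quad 0\le i\le N. \tag{2.1}$$

The range of $e_{j,i}$ is $[i\delta,(i+n)\delta]\subset I$. The functions obtained by adding one layer to $f\in C^0(I)$ form the space

$$W(f)=V_h+\operatorname{Span}\{f\circ e_{j,i}\}.$$

Since $e_{j,i}$ is constant on each side of $I_j$, a continuous function $g$ belongs to $W(f)$ if and only if

$$g=a_j+\sum_{i=0}^N\alpha_{j,i}\,f\circ e_{j,i}\quad\text{on each }I_j,\qquad a_j\in P^1. \tag{2.2}$$

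We call the $\alpha_{j,i}$ weights of $g$.

**Definition 2.1.** A sequence $(f_k)$ is *admissible* if $f_0=0$ and $f_{k+1}\in W(f_k)$ for all $k$. A function $H$ is *reachable* if it is the uniform limit of an admissible sequence. Its *optimal rate* is

$$\rho(H)=\inf\ \liminf_{k\to\infty}\|f_k-H\|^{1/k},$$

where the infimum is over the admissible sequences which converge to $H$, and $\inf\emptyset=+\infty$.

A lower bound $\rho(H)>1$ therefore means that $H$ is not reachable. The algorithm of [5] produces the admissible sequences in which $f_{k+1}$ is a best uniform approximation of $H$ in $W(f_k)$.

The next two lemmas restate facts from [5, 6] in the form that we need.

**Lemma 2.1.** *Every $H\in P^n$ belongs to $W(H)$. If $\deg H=n$, the functions $1$, $x$ and $H\circ e_{j,i}$, $0\le i\le N$, form a basis of $P^n$ on $I_j$.*

*Proof.* We may assume $d=\deg H\ge2$. On $I_j$, the finite differences of $H\circ e_{j,i}$ with respect to $i$, of orders $0,\dots,d-2$, have degrees $d,\dots,2$. With $1$ and $x$ they span $P^d$. □

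When $\deg H=n$, the weights $\beta_{j,i}$ of $H$ in $W(H)$ are thus unique. They are characterized by the polynomial identities

$$\lambda^2\sum_{i=0}^N\beta_{j,i}H''(i\delta+\lambda s)=H''(x_j+s). \tag{2.3}$$

Set $\kappa_j=\sum_i|\beta_{j,i}|$. The sharper contraction constant of [5] is $\widetilde K=2\max_j\kappa_j$.

**Lemma 2.2.** *Let $\deg H=n$ and $f\in C^0(I)$. There is $g\in W(f)$ which equals $H$ at the nodes and satisfies $|g-H|\le2\kappa_j\|f-H\|$ on $I_j$.*

*Proof.* On $I_j$, let $g-H$ be $\sum_i\beta_{j,i}(f-H)\circ e_{j,i}$ minus its affine interpolant at the two endpoints. Then $g$ is continuous and has the form (2.2). □

This gives the bound $\|f_k-H\|\le\widetilde K^k\|H\|$ for the algorithm of [5]. The next lemma shows that any convergent method must use the weights $\beta$ in the limit.

**Lemma 2.3.** *Let $\deg H=n$, and let $g_k\in W(f_k)$ have weights $\alpha^k$. If $f_k\to H$ and $g_k\to H$ uniformly, then $\alpha^k\to\beta$.*

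*Proof.* On $I_j$ one has, modulo $P^1$,

$$\sum_i(\alpha^k_{j,i}-\beta_{j,i})H\circ e_{j,i}=g_k-H-\sum_i\alpha^k_{j,i}(f_k-H)\circ e_{j,i}.$$

Put $t_k=\sum_i|\alpha^k_{j,i}-\beta_{j,i}|$. By Lemma 2.1 there is $c>0$ such that $ct_k\le\|g_k-H\|+(\kappa_j+t_k)\|f_k-H\|$. Hence $t_k\to0$. □

Let $\ell_0,\dots,\ell_N$ be the Lagrange polynomials for the points $0,\dots,N$, and set

$$B=\frac1{\lambda^2\delta^NN!}\sim\frac{(2\mathrm e)^n}{\mathrm e\sqrt{2\pi n}\;m^2}\qquad(n\to\infty). \tag{2.4}$$

The equivalent follows from Stirling's formula and is uniform in $m$.

**Lemma 2.4.** *For $H=x^n+Ax^2$ one has*

$$\beta_{j,i}=\lambda^{-n}\ell_i(nj)+\gamma\,(-1)^{N-i}\binom Ni,\qquad \gamma=\frac{2A(1-\lambda^{-N})}{n(n-1)}B. \tag{2.5}$$

*Moreover, for $j\ge1$,*

$$B\binom Ni x_{j-1}^N\le(-1)^{N-i}\lambda^{-n}\ell_i(nj)\le B\binom Ni x_j^N. \tag{2.6}$$

*Proof.* Up to a constant factor, $H''=x^N+A'$ with $A'=2A/(n(n-1))$. Insert (2.5) in the left side of (2.3). By Lagrange interpolation in the variable $i$, the first term contributes $(x_j+s)^N+\lambda^{-N}A'$. The second is a finite difference of order $N$ and contributes $\gamma/B=(1-\lambda^{-N})A'$. This proves (2.5).

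For (2.6), write $(-1)^{N-i}N!\,\ell_i(nj)=\binom Ni\prod_{l\ne i}(nj-l)$. Each of the $N$ factors lies between $n(j-1)$ and $nj$. □

We also need two standard inequalities. Let $1/\tau$ be an integer and let $f$ be continuous and piecewise affine, with knots in $\tau\mathbb Z$. Let $\mu$ be the jump of $f'$ at any point of $(0,1)$. For every polynomial $H$,

$$\|f-H\|\ge\frac{\tau^2}{16}\big(\|H''\|-\tau\|H'''\|\big),\qquad \tau|\mu|\le4\|f-H\|+\tau^2\|H''\|. \tag{2.7}$$

For the first, take the second difference of $f-H$ with step $\tau/2$ on a grid interval where $|H''|$ attains its maximum. For the second, take the second difference with step $\tau$ at the knot.

## 3. Integer slopes: an algorithm without contraction

In this Section $\lambda$ is an integer, so $\lambda\ge2$. The grids $G_k=\delta\lambda^{-k}\mathbb Z\cap I$ are nested. Let $\Pi_k$ denote piecewise linear interpolation on $G_k$. The grid $G_1$ has step $h/n$, so it contains the nodes and has $n+1$ points in each $I_j$.

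Given $H\in P^n$, we modify the seed and the dataset of the algorithm of [5].

- **Initialization:** $u_0(x)=R(x-\frac12)$.
- **Iterations on $k$:** $u_{k+1}$ is any solution of the convex problem

$$\min_{g\in W(u_k)}\ \max_{x\in G_1}|g(x)-H(x)|. \tag{3.1}$$

The dataset $G_1$ has $nm+1$ points and does not depend on $k$.

**Lemma 3.1.** *The space $W(u_0)$ consists of all continuous piecewise affine functions with knots in $G_1$. Moreover, $u_0$ can be obtained from $0$ by adding at most two layers.*

*Proof.* • Since $\frac12=(n-1)\delta$, one has on $I_j$

$$u_0\circ e_{j,i}(x)=\lambda R\big(x-x_j-(n-1-i)h/n\big).$$

As $i$ runs from $0$ to $N$, the knot runs through the points of $G_1$ interior to $I_j$. The first claim follows from (2.2).

• If $m$ is even, then $u_0\in V_h=W(0)$. If $m$ is odd, the relation $nm=2\lambda(n-1)$ shows that $n$ is even, hence $n/2\le N$. The function $\psi(x)=R(x-n\delta)$ belongs to $V_h$, because $n\delta=x_\lambda$. For $j=(m-1)/2$ one has $\psi\circ e_{j,n/2}=\lambda u_0$ on $I_j$, and $u_0$ is affine on the other subintervals. So $u_0\in W(\psi)$. □

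**Lemma 3.2.** *For $f\in C^0(I)$ and $k\ge0$, one has $W(\Pi_kf)=\Pi_{k+1}W(f)$.*

*Proof.* The function $e_{j,i}$ maps each interval of $G_{k+1}$ contained in $I_j$ affinely onto an interval of $G_k$. It maps each other interval of $G_{k+1}$ to a point of $G_0$. Hence $(\Pi_kf)\circ e_{j,i}=\Pi_{k+1}(f\circ e_{j,i})$. Finally, $\Pi_{k+1}$ is the identity on $V_h$. □

**Theorem 3.1.** *Assume that $\lambda$ is an integer, and let $H\in P^n$. The algorithm (3.1) gives*

$$u_k=\Pi_kH,\qquad \|u_k-H\|\le\tfrac18\|H''\|\,\delta^2\lambda^{-2k}\qquad(k\ge1).$$

*Every sequence with $f_{k+1}\in W(f_k)$, started from $0$ or from $u_0$, satisfies*

$$\|f_k-H\|\ge\big(\tfrac1{16}\|H''\|-o(1)\big)\,\delta^2\lambda^{-2k}\qquad(k\to\infty).$$

*In particular $H$ is reachable, and $\rho(H)=\lambda^{-2}$ unless $H$ is affine.*

*Proof.* • Lemma 3.1 gives $u_1=\Pi_1H$. Assume $u_k=\Pi_kH$. Then $W(u_k)=\Pi_{k+1}W(H)$ contains $\Pi_{k+1}H$, so the minimum in (3.1) is zero. Any minimizer has the form $\Pi_{k+1}Q$ with $Q\in W(H)$ and $Q=H$ on $G_1$. On each $I_j$, the polynomials $Q$ and $H$ have degree at most $n$ and agree at $n+1$ points. Therefore $Q=H$. The upper bound is the usual interpolation estimate.

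• By Lemma 3.2 and induction, the knots of $f_k$ lie in $G_k$. The lower bound is then (2.7).

• By Lemma 3.1, the sequence $(u_k)$ becomes admissible once at most two terms are placed in front of it. This does not change its rate. □

The same proof applies if (3.1) is replaced by least squares on $G_1$.

## 4. Non integer slopes: lower bounds for all weights

Now let $\lambda=p/q$ in lowest terms, with $2\le q\le2(n-1)$. The weights $\beta$ can be very large, and Theorem 3.1 holds because their contributions cancel on a common grid. We show that the denominator $q$ prevents this cancellation.

In the proofs of this Section, $\deg H=n$ and $(f_k)$ is an admissible sequence which converges to $H$. We write $\alpha^k$ for weights of $f_{k+1}$, so that $\alpha^k\to\beta$ by Lemma 2.3. Let $\mu_k(z)$ be the jump of $f_k'$ at $z\in(0,1)$, and let $M_k=\max_z|\mu_k(z)|$. From (2.2),

$$\mu_{k+1}(x)=\lambda\sum_{i=0}^N\alpha^k_{j,i}\,\mu_k\big(e_{j,i}(x)\big),\qquad x\text{ interior to }I_j. \tag{4.1}$$

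Since $H$ is affine on no interval, $f_k$ has a knot inside every $I_j$ for all large $k$.

**Lemma 4.1.** *If two knots of $f_k$ differ by $l\delta$ with $l\in\mathbb Z$, then $q$ divides $l$. Moreover,*

$$\liminf_{k\to\infty}\|f_k-H\|^{1/k}\ge\frac1p\liminf_{k\to\infty}M_k^{1/k}. \tag{4.2}$$

*Proof.* A knot of $f_{k+1}$ is either a node $x_j=njq\delta/p$, or a point $x_j+\frac qp(z-i\delta)$ where $z$ is a knot of $f_k$. By induction, the knots of $f_k$ lie in $q\delta p^{-k}\mathbb Z$. If two of them differ by $l\delta$, then $q$ divides $lp^k$, hence $l$.

Apply (2.7) with $\tau=\delta p^{-k}$. For large $k$ the first inequality gives $\tau^2\|H''\|\le17\|f_k-H\|$. The second then gives $\delta p^{-k}M_k\le21\|f_k-H\|$. □

Let $\Delta$ denote the forward difference of a sequence.

**Lemma 4.2.** *Let $v_0,\dots,v_L$, with $L\ge2N$, have no two consecutive nonzero terms. Then*

$$\max_{0\le l\le L-N}|\Delta^Nv_l|\ge2^{-N}\max_l|v_l|.$$

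*Proof.* • Let $v_r\ne0$. For $1\le s\le N$, some block of $2s+1$ consecutive indices contains $r$, and this block contains at least $s$ zeros of $v$. So the $N$ zeros $l_1,\dots,l_N$ nearest to $r$ satisfy $|l_s-r|\le2s$. In terms of divided differences,

$$|v_r|=\big|v[r,l_1,\dots,l_N]\big|\prod_{s=1}^N|r-l_s|\le2^NN!\,\big|v[r,l_1,\dots,l_N]\big|.$$

• It is classical [2] that a divided difference at $N+1$ distinct indices is a convex combination of the numbers $\Delta^Nv_l/N!$. Indeed, let $a<b$ be the extreme indices and $S$ the others. If an integer $t\in(a,b)$ is not in $S$, then

$$(b-a)\,v[a,S,b]=(t-a)\,v[a,S,t]+(b-t)\,v[t,S,b],$$

and one concludes by induction on $b-a$. □

**Theorem 4.1.** *Assume that $\lambda$ is not an integer. With $\gamma$ as in (2.5),*

$$\rho(x^n+Ax^2)\ge\frac{2^{-N}|\gamma|-\lambda^{-n}}q. \tag{4.3}$$

*Hence $x^n+Ax^2$ is not reachable when $|A|$ is large. If $n$ exceeds an absolute constant and $m\le\mathrm e^{n/2}/n^2$, then $x^n+x^2$ is not reachable.*

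*Proof.* • We may assume that the right side of (4.3) is positive. For large $k$, choose $z$ with $|\mu_k(z)|=M_k>0$. Let $y_0<\dots<y_L$ be the points of $z+\delta\mathbb Z$ in $(0,1)$; then $L\ge2N$. By Lemma 4.1, the sequence $v_l=\mu_k(y_l)$ has no two consecutive nonzero terms.

For $l\le L-N$ one has $0<y_l<1-N\delta=\lambda h$, so $y_l/\lambda$ is interior to $I_0$. Use (4.1), the convergence $\alpha^k\to\beta$, and (2.5) with $j=0$. They give

$$\mu_{k+1}(y_l/\lambda)=\lambda\big(\gamma\,\Delta^Nv_l+\lambda^{-n}v_l+o(M_k)\big).$$

By Lemma 4.2, $M_{k+1}\ge\lambda\big(2^{-N}|\gamma|-\lambda^{-n}-o(1)\big)M_k$. Since $\lambda/p=1/q$, (4.3) follows from (4.2).

• The number $\gamma$ is a nonzero multiple of $A$, which gives the second claim. For $A=1$, use (2.4) together with $\lambda^{-N}\le2/3$, $\lambda^{-n}\le4/m^2$ and $q\le2n$. For large $n$ the right side of (4.3) is at least $c\,\mathrm e^nn^{-7/2}m^{-2}$, with $c>0$ absolute. This exceeds $1$ in the stated range. □

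Theorems 3.1 and 4.1 together give the announced characterization.

**Corollary 4.1.** *Let $n\ge3$ and $m\ge2$. Every polynomial of degree $n$ is reachable with the basis functions (2.1) if and only if $2(n-1)$ divides $nm$.*

When $q$ is large there is no cancellation at all, and the obstruction applies to every polynomial.

**Theorem 4.2.** *There is an absolute constant $n_0$ such that the following holds when $n\ge n_0$ and $m$ is prime to $n-1$.*

*(i) If $2n\le m\le(\mathrm e/2)^{n/2}/n$, no polynomial of degree $n$ is reachable.*

*(ii) For $H=x^n+x^2$ and $m\ge4$,*

$$\rho(H)\ge\frac{(4\mathrm e)^n}{n^5m^2},\qquad \widetilde K\le\frac{(4\mathrm e)^n}{m^2}.$$

*Proof.* • Since $n-1$ is prime to $nm$, one has $q\ge n-1>N$. By Lemma 4.1, at most one term of (4.1) is nonzero. Thus, if $z$ is a knot of $f_k$ interior to the range of $e_{j,i}$, its preimage $x\in I_j$ satisfies

$$\mu_{k+1}(x)=\lambda\,\alpha^k_{j,i}\,\mu_k(z). \tag{4.4}$$

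Every $z\in(0,1)$ lies in $(i\delta,(i+n)\delta)$ for some $i$, and $j$ can then be chosen freely. With (4.2) this yields

$$\rho(H)\ge\frac1q\min_i\max_j|\beta_{j,i}|. \tag{4.5}$$

• Regard $x_j$ in (2.3) as a variable. The right side is a polynomial of degree $N$ in $x_j$, whose leading coefficient is the constant $H^{(n)}/N!$. The linear system does not otherwise depend on $j$. Therefore $\beta_{j,i}=b_i(x_j)$, where $b_i$ has degree $N$ and leading coefficient $(-1)^{N-i}\binom NiB$. This leading coefficient is independent of $H$.

The norm of the discrete Chebyshev polynomials [10, §2.8] gives, for every monic polynomial $Q$ of degree $N<m$,

$$\frac1m\sum_{j=0}^{m-1}Q(j)^2\ge\frac1{2N+1}\binom{2N}N^{-2}\prod_{l=1}^N(m^2-l^2).$$

Since $\binom{2N}N\sqrt{2N+1}\le4^N$, inequality (4.5) becomes

$$\rho(H)\ge\frac{4^{-N}B}{q}\prod_{l=1}^N\Big(1-\frac{l^2}{m^2}\Big)^{1/2}. \tag{4.6}$$

By (2.4), the first factor is at least $c\,(\mathrm e/2)^nn^{-3/2}m^{-2}$, with $c>0$ absolute. For $2n\le m\le n^2$ the product is at least $(\sqrt3/2)^N$, and $\mathrm e\sqrt3/4>1$. For $m\ge n^2$ the product is at least $1/2$. So $\rho(H)>1$ throughout the range of (i) when $n$ is large.

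• For (ii), take $i=\lfloor N/2\rfloor$. The range of $e_{j,i}$ contains $[\frac14,\frac34]$. As $m\ge4$, we can choose $j\ge1$ with $I_j\subset[\frac14,\frac34]$. Starting from a knot interior to $I_j$, we can apply (4.4) indefinitely with this same pair $(j,i)$. Hence $\rho(H)\ge|\beta_{j,i}|/q$. The two terms of (2.5) have the same sign, so

$$\rho(H)\ge\frac\gamma q\binom Ni\ge c\,n^{-7/2}\,2^NB.$$

On the other hand, Lemma 2.4 gives $\widetilde K\le2^{N+2}B$. Both estimates of (ii) now follow from (2.4). □

**Remark 4.1.** In the setting of (ii), the algorithm of [5] converges if $m>(4\mathrm e)^{n/2}$, whereas no admissible sequence converges to $H$ if $m<n^{-5/2}(4\mathrm e)^{n/2}$. On these meshes the condition $\widetilde K<1$ locates the true threshold up to a power of $n$.

## 5. Optimality of $\widetilde K$ for approximate minimization

We return to the $L^\infty(I)$ loss, with no assumption on $\lambda$. In the experiments of [5] the minimizations are only approximate. Call an admissible sequence *$\eta$-greedy* if

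$$\|f_k-H\|\le(1+\eta)\,d_k,\qquad d_k=\min_{g\in W(f_{k-1})}\|g-H\|,\qquad k\ge1.$$

By Lemma 2.2, every such sequence satisfies $\|f_k-H\|\le\big((1+\eta)\widetilde K\big)^k\|H\|$.

**Theorem 5.1.** *Let $0<\eta<1$ and $H=x^n$. For $n\ge n_0(\eta)$ and $m\ge n^3$, there is an $\eta$-greedy sequence which either does not converge to $H$ or satisfies*

$$\liminf_{k\to\infty}\|f_k-H\|^{1/k}\ge(1-\eta)\widetilde K.$$

*Moreover, $\widetilde K\sim\dfrac{(4\mathrm e)^n}{2\mathrm e\sqrt{2\pi n}\,m^2}$ as $n\to\infty$, uniformly for $m\ge n^3$.*

In this range, therefore, all $\eta$-greedy sequences converge to $x^n$ if $(1+\eta)\widetilde K<1$, and at least one does not if $(1-\eta)\widetilde K>1$.

*Proof.* Here $o(1)$ refers to $n\to\infty$ with $\eta$ fixed, uniformly for $m\ge n^3$. Put $\kappa=2^NB$. By (2.6) and $\kappa_0=\lambda^{-n}\le\kappa_1$, all $\kappa_j$ are at most $\kappa$, and

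$$\kappa_{m-2},\ \kappa_{m-1}=(1-o(1))\kappa,\qquad \kappa_j\le0.9^N\kappa\quad\text{if }x_j\le0.9. \tag{5.1}$$

So $\widetilde K\sim2\kappa$, and (2.4) gives the stated equivalent.

• *The sequence.* Define the linear form

$$\Lambda(E)=\sum_i\beta_{m-1,i}\big[E(i\delta+3h)-E(i\delta)\big]+\sum_i\beta_{m-2,i}\big[E((i+n)\delta)-E((i+n)\delta-3h)\big].$$

It is the increment, between $x_{m-1}-3h/\lambda$ and $x_{m-1}+3h/\lambda$, of the function

$$U_\beta E=\sum_{j=m-2}^{m-1}\sum_i\beta_{j,i}\,E\circ e_{j,i}.$$

Choose $f_k$ to maximize $|\Lambda(g-H)|$ over the compact set of $g\in W(f_{k-1})$ with $\|g-H\|\le(1+\eta)d_k$. Write $E_k=f_k-H$ and $\Lambda_k=|\Lambda(E_k)|$, and let $g_k$ be a best approximation of $H$ in $W(f_{k-1})$. Note that $0<d_k\le\|E_k\|\le2d_k$. We may assume $f_k\to H$. All the estimates below are for large $k$.

• *The form $\Lambda$ controls the next error.* Let $\alpha$ be weights of $g_{k+1}$. They tend to $\beta$ by Lemma 2.3. On the last two subintervals,

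$$g_{k+1}-H=U_\alpha E_k+Q,$$

where $Q$ is continuous and piecewise polynomial of degree at most $n$, and $|Q|\le d_{k+1}+6\kappa d_k$. Markov's inequality gives $|Q'|\le2n^2m\max|Q|$. The increment of $Q$ over a length $6h/\lambda$ is thus at most $(24/n)\max|Q|$. The increment of $U_\alpha E_k-U_\beta E_k$ is at most $\kappa d_k/n$ for large $k$. Therefore

$$\Lambda_k\le(2+o(1))\,d_{k+1}+o(1)\,\kappa d_k. \tag{5.2}$$

• *A first lower bound.* The evaluation points of $\Lambda$ are at mutual distances at least $3h$, so they lie in pairwise disjoint subintervals. Those beyond $0.8$ correspond to $i>0.6n-1.6$. By (2.6) and the concentration of the binomial distribution, the absolute values of their coefficients sum to $o(1)\kappa$.

For each remaining point, prescribe the sign of its coefficient at both ends of a subinterval containing it. Prescribe zero at all other nodes. This defines $w\in V_h$ with

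$$\|w\|\le1,\qquad w=0\text{ on }[0.85,1],\qquad \Lambda(w)=(4-o(1))\kappa.$$

Both functions $g_k\pm\eta d_kw$ compete in the definition of $f_k$, so $\Lambda_k\ge\eta d_k\Lambda(w)$. By (5.2),

$$d_{k+1}\ge\eta\kappa\,d_k. \tag{5.3}$$

• *The sharp bound.* Let $g^\circ\in W(f_{k-1})$ be given by Lemma 2.2. By (5.1), and (5.3) at index $k-1$,

$$|g^\circ-H|\le\theta d_k\quad\text{on }I_j\text{ whenever }x_j\le0.9,\qquad \theta=\frac{4\cdot0.9^N}{\eta}=o(1).$$

Choose a node $x_J\in[0.85,0.9]$. Let $g=g^\circ+d_kw$ on $[0,x_J]$ and $g=g_k$ on $[x_{J+1},1]$. On $I_J$, let $g-g^\circ$ be the affine function which goes from $0$ to $(g_k-H)(x_{J+1})$.

Then $g$ is continuous, so $g\in W(f_{k-1})$ by (2.2). Also $\|g-H\|\le(1+\theta)d_k$, and $\theta\le\eta$ for large $n$. Hence

$$\Lambda_k\ge\Lambda(g-H)\ge(4-o(1))\kappa d_k.$$

Now (5.2) gives $d_{k+1}\ge(2-o(1))\kappa d_k\ge(1-\eta)\widetilde Kd_k$, which proves the claim. □

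## 6. Examples and discussion

### 6.1. Example #1: a cubic which cannot be reached

Take $n=m=3$, as in [5, Lemma 5.1]. Then $\lambda=9/4$ and $\gamma=320A/2187$. The rescaled Chebyshev cubic corresponds to $A=-3/2$, for which (2.5) returns the weights $0.3072\ldots$ and $-0.2194\ldots$ found in [5].

For $A=60$ the right side of (4.3) exceeds $1.07$. So no layer-by-layer training with these basis functions converges to $x^3+60x^2$. With $m=4$ the slope is $3$, and (3.1) converges to every cubic at the rate $1/9$.

### 6.2. Example #2: four subintervals suffice in every degree

A small change of the basis functions removes the dependence of $m$ on $n$. Take $m=4$ and

$$e_{j,i}(x)=\frac i{2n}+2\min\big(R(x-x_j),\tfrac14\big),\qquad1\le i\le n-1.$$

Now $\delta=1/(2n)$, $\lambda=2$, and still $\lambda h=n\delta$. Lemmas 2.1 and 3.2 hold with the same proofs. So does Lemma 3.1, since $u_0\in V_h$ and the knot of $u_0\circ e_{j,i}$ inside $I_j$ is $x_j+(n-i)h/n$. Therefore (3.1), with only $4(n-1)$ basis functions, gives

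$$\|u_k-H\|\le\frac{\|H''\|}{32n^2}\,4^{-k}\qquad\text{for all }H\in P^n,\ k\ge1.$$

No choice of basis functions gives such a guarantee for the algorithm of [5]. For $n\ge6$, the Chebyshev polynomial $T_n(2x-1)$ has three alternating extrema in $[0,\frac14]$. Then $0$ is a best approximation in $V_h$, and $f_k\equiv0$ is a run of that algorithm.

### 6.3. Discussion

**6.3.1. Complexity.** The recursive evaluation of $f_k$ in [5] costs $O((mn)^k)$ operations. When $\lambda$ is an integer, (2.2) shows that $f_k(x)$ involves $f_l$ only at the points of $(\lambda^{k-l}x+\delta\mathbb Z)\cap I$. There are at most $2n-1$ of them, so $O(n^2k)$ operations suffice. For fixed $H$, the networks of Theorem 3.1 thus reach accuracy $\varepsilon$ at an evaluation cost $O(|\log\varepsilon|)$. This is the usual cascade argument [4]; see [1] for realizations of refinement iterates by networks of fixed width.

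**6.3.2. Limits of the results and open problems.** Section 4 concerns one sequence of networks in which the earlier layers are kept, as in [5]. It does not exclude good approximations obtained by retraining all the layers for each target accuracy.

Theorem 5.1 uses the tolerance $\eta>0$. The worst rate of the algorithm of [5] with exact minimizers and an integer slope remains to be determined.

Theorem 3.1 is a statement in exact arithmetic, and large weights may amplify perturbations. It would be useful to know whether a bounded number of subintervals allows, in every degree, a convergent method which is also stable.

## References

[1] B. Bolorkhuu, T. Gantumur, "Exact ReLU realization of affine one-dimensional refinement iterates via residual memory and offset frames", arXiv:2607.20586, 2026.

[2] C. de Boor, "Divided differences", *Surveys in Approximation Theory* **1** (2005), p. 46-69.

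[3] X.-R. Dai, D.-J. Feng, Y. Wang, "Refinable functions with non-integer dilations", *J. Funct. Anal.* **250** (2007), p. 1-20.

[4] I. Daubechies, J. C. Lagarias, "Two-scale difference equations II. Local regularity, infinite products of matrices and fractals", *SIAM J. Math. Anal.* **23** (1992), p. 1031-1079.

[5] B. Després, "A convergent Deep Learning algorithm for approximation of polynomials", *Comptes Rendus Mathématique* **361** (2023).

[6] B. Després, M. Ancellin, "A functional equation with polynomial solutions and application to Neural Networks", *Comptes Rendus Mathématique* **358** (2020), p. 1059-1072.

[7] J. He, L. Li, J. Xu, "ReLU deep neural networks from the hierarchical basis perspective", arXiv:2105.04156, 2021.

[8] W. Huang, H. Zhang, "Neural approximation by function composition: rigidity and doubly exponential convergence", arXiv:2609.25874, 2026.

[9] I. V. Oseledets, "Constructive representation of functions in low-rank tensor formats", *Constructive Approximation* **37** (2013), p. 1-18.

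[10] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[11] H. Thielemann, "How to refine polynomial functions", arXiv:1012.2453, 2010.

[12] D. Yarotsky, "Error bounds for approximations with deep ReLU networks", *Neural Networks* **94** (2017), p. 103-114.
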